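# Verifying Robust Control Lyapunov Functions in Time Cubic in the State Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**—Known complete verifiers for neural Lyapunov functions take exponential time in the state dimension or in the number of neurons. We prove that this is avoidable when the Lyapunov function and the closed loop are built from Lipschitz layers with activations of bounded curvature. On a Euclidean ball of radius $R$, the robust control Lyapunov conditions can be decided to any fixed relative tolerance in $\Gamma\,(n+m)^3$ operations. Here $n$ is the number of states, $m$ is the number of neurons, and $\Gamma$ depends on neither. No sparsity, small-gain condition, or particular interconnection topology is needed. With the other parameters fixed, $\Gamma=\exp(O(R^2\log^2R))$, and the exponent $2$ is optimal under the exponential time hypothesis. The problem is NP-hard without the curvature bound. Verifiers that use only pointwise derivatives and global derivative bounds need exponentially many evaluations even on the unit ball.

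**Index Terms**—Stability of nonlinear systems, neural networks, robust control, formal verification, computational complexity.

## I. Introduction

A learned Lyapunov function gives a guarantee only after its defining inequalities have been checked at every state of a region. These inequalities are nonconvex, and the cost of checking them limits the size of the systems for which neural controllers can be certified.

Verification has been carried out with satisfiability solvers [2], [3], mixed-integer programming [4], bound propagation with branching [5], [6], and enumeration of activation regions [7]. Wei, Krishnamurthy, and Khorrami [1] parameterize a robust control Lyapunov function (RCLF) and its controller by Lipschitz neural networks (LNNs). They bound the second and third derivatives of these networks (see also [8]) and use the bounds in a branch-and-bound scheme. This lowers the worst-case number of rectangles from order $\delta^{-n}$ to order $\delta^{-n/2}$ at tolerance $\delta$. The dependence on $n$ is still exponential, and their eight-state example takes over nine hours on a GPU. They leave open the problems of reducing the dimension and of treating arbitrary network topologies.

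Existing ways around the exponential cost give up completeness or generality. Semidefinite relaxations [9] run in polynomial time but can reject a valid certificate. Compositional methods [10], [11] need small-gain structure. For general ReLU networks, verification is NP-hard [12]. Nor can one simply project onto a few coordinates: a function of fewer than $n$ linear forms is constant on a line through the origin, so it cannot be positive definite.

We show that, for the networks of [1], the quantity in the exponent can be changed from the dimension to the squared Euclidean radius of the region. That radius need not grow with $n$. Suppose $\alpha_1(\|x\|)\le V(x)\le\alpha_2(\|x\|)$ for class $\mathcal K_\infty$ functions independent of $n$. Then a sublevel set contained in $[-r,r]^n$ has level at most $\alpha_2(r)$, and hence radius at most $\alpha_1^{-1}(\alpha_2(r))$. The regions reported in [1] for ring networks with 2, 4, 6, and 8 states have the volumes of balls with radii between 0.92 and 1.06.

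The proof starts from the fact that a state of bounded norm can push only a few neurons out of their linear regime. Related effects of smooth activations appear in learning theory [13], [14]. We split each state into a concentrated part and a diffuse part, as in the profile decompositions of [15], using the greedy argument of [16]. The diffuse part is seen only by quadratic forms. We replace it by a combination of a few eigenvectors, in a finite analogue of the convexity of the joint essential numerical range [17]. Enumerating the concentrated parts, as in the approximation schemes [18], [19], would put the tolerance in the exponent of $m$. We avoid this by showing that spectral norm bounds induce an interaction graph of bounded degree, even for dense weights. A locality argument in the spirit of [20] then applies.

*Our contributions:* (1) We compute in cubic time a set of test points, of size independent of dimension and width, that reproduces all joint values of several quadratic functions of a network on a ball (Theorem 1). (2) We obtain a sound and $\delta$-complete RCLF verifier with this cost (Theorem 2), and a test for exponential stability that needs no Lyapunov candidate (Theorem 3). To our knowledge, these are the first such procedures that are polynomial in both $n$ and $m$. (3) We show that the dependence on the radius is essentially optimal (Theorem 4) and that Taylor bounds of any order cannot achieve it (Theorem 5). These are complexity results. Our constant $\Gamma$ is far too large for direct implementation.

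## II. Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|c\|_0$ for the number of nonzero entries of $c$. The closed Euclidean ball of radius $R$ about the origin is $B_R$, and $\odot$ is the entrywise product. The letter $C$ denotes positive constants that may change from line to line. Unless stated otherwise, they depend only on the parameters $L,\Lambda,p$ introduced below. They never depend on $n$ or $m$.

We count real arithmetic operations, comparisons, and evaluations of scalar activations. A symmetric $n\times n$ eigendecomposition is charged $O(n^3)$ operations.

## III. Preliminaries

We separate each activation into its linearization at the equilibrium and a remainder.

**Definition 1.** A function $\rho:\mathbb R\to\mathbb R$ is *$\kappa$-calm* if $\rho(0)=0$ and, for all $s,t$,
$$|\rho(s)-\rho(t)|\le\min\{1,\kappa(|s|+|t|)\}\,|s-t|.\tag{1}$$

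**Definition 2.** Let $\Lambda\ge1$. An *$(L,\Lambda,\kappa)$-network* maps $x\in\mathbb R^n$ to the solution $w=w(x)\in\mathbb R^m$ of
$$z=Ax+Dw,\qquad w=\rho(z).\tag{2}$$
Here $\|A\|,\|D\|\le\Lambda$, the matrix $D$ is strictly block lower triangular with $L$ blocks (layers), and $\rho$ applies a $\kappa$-calm function $\rho_i$ to entry $i$. Put $\xi(x)=(x,w(x))$.

- A *network map* is a function $N(x)=N(0)+W\xi(x)$ with $\|W\|\le\Lambda$.
- An *observable* on $B_R$ is a function $q(x)=a^\top\xi(x)+\xi(x)^\top M\xi(x)$ with $M$ symmetric, $\|M\|\le\Lambda$, and $\|a\|\le\Lambda R$.

**Property 1.** Let $N,N'$ be network maps and let $c,\kappa\ge1$. The following are network maps with the same $\kappa$, and their parameters $L,\Lambda$ depend only on the old ones and on $c$:

1. the pair $(N,N')$, the map $WN+b$ for $\|W\|\le c$, and $N'\circ N$ if $N(0)=0$;
2. the map with entries $\phi_i(N_i(x))$, if each $\phi_i$ is $c$-Lipschitz, is differentiable at $b_i=N_i(0)$, and satisfies $|\phi_i'(b_i+s)-\phi_i'(b_i)|\le c\kappa|s|$ almost everywhere;
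3. a map equal to $N\odot N'$ on $B_R$, if the entries of $N,N'$ are bounded by $c$ there.

*Proof:* Item 1 follows by stacking or substituting the equations (2). For item 2, write $\phi_i(b_i+s)=\phi_i(b_i)+\phi_i'(b_i)s+2c\rho_i(s)$. Each $\rho_i$ is $\kappa$-calm, and these functions form one new layer. For item 3, use $4st=(s+t)^2-(s-t)^2$ and apply item 2 to the square, continued along its tangent lines outside $[-2c,2c]$. ∎

Item 2 covers tanh, softplus, sigmoid, sine, and cosine. It also covers ReLU and input saturation, provided the kinks are at distance at least $1/\kappa$ from the equilibrium values of their arguments.

Next consider a shifted LNN with $L_V$ layers, as in [1], multiplied by any positive constant:
$$h^{(0)}=\sqrt\gamma\,x,\quad h^{(\ell)}=U^{(\ell)}\sigma\big(W^{(\ell)}h^{(\ell-1)}+b^{(\ell)}\big),\quad V(x)=v^\top\big(h^{(L_V-1)}(x)-h^{(L_V-1)}(0)\big).\tag{3}$$
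Let $g$ collect the derivatives of $V$ with respect to the outputs of all activations, evaluated at $x=0$. Since an RCLF can be rescaled freely, we normalize $V$ so that
$$\|g\|_\infty\le1,\qquad\|\nabla V(0)\|\le R.\tag{4}$$

**Lemma 1.** Suppose $\sigma',\sigma'',\sigma'''$ are bounded and (4) holds. On $B_R$, the function $V$ is an observable and $\nabla V$ is a network map of an $(L,\Lambda,1)$-network with $O(L_V)$ times as many neurons as (3). The parameters $L,\Lambda$ depend only on $L_V$, $\gamma$, the norms $\|U^{(\ell)}\|,\|W^{(\ell)}\|$, the bounds on the derivatives of $\sigma$, and, if $L_V\ge3$, on $R$.

*Proof:* Let $b_i$ be the $i$-th preactivation at the origin and $z_i$ its deviation from $b_i$. Put $r_i(s)=\sigma(b_i+s)-\sigma(b_i)-\sigma'(b_i)s$. Substituting layer by layer gives
$$z=A_0x+D_0r(z),\qquad V(x)=\nabla V(0)^\top x+g^\top r(z).$$
The matrix $D_0$ is strictly block lower triangular, and $\|A_0\|,\|D_0\|$ are bounded in terms of the listed quantities.

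Write $r_i(s)=s\tilde r_i(s)$ with $\tilde r_i(s)=\int_0^1r_i'(ts)\,dt$. Both $\tilde r_i$ and $r_i'$ vanish at zero and have bounded first and second derivatives. By Property 1, the maps $z$, $\tilde r(z)$, and $r'(z)$ are network maps. Hence $V=\nabla V(0)^\top x+z^\top\operatorname{diag}(g)\tilde r(z)$ is an observable. With $S=\operatorname{diag}(r'(z))$, differentiation gives
$$\nabla V(x)=\nabla V(0)+A_0^\top\sum_{j=0}^{L_V-2}(SD_0^\top)^j\operatorname{diag}(g)\,r'(z).$$
Each multiplication by $S$ is an entrywise product of maps whose entries are bounded on $B_R$ independently of the width. Property 1 applies again. No such product occurs when $L_V=2$. ∎

**Remark 1.** The norm of the output weight $v$ does not enter Lemma 1 and may be of order $\sqrt m$. Section VI shows that this allows Lyapunov margins that do not shrink with $n$. The role of $\|g\|_\infty$ in Hessian bounds was observed in [14].

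## IV. Test Sets of Dimension-Free Size

**Definition 3.** Let $q=(q_1,\dots,q_p)$ be observables of one network. A finite set $\mathcal T\subset B_R$ is a *$\delta$-test set* if for every $x\in B_R$ there is $y\in\mathcal T$ with $\|q(x)-q(y)\|_\infty\le\delta R^2$.

Small test sets exist because $q(B_R)$ is a bounded subset of $\mathbb R^p$. The task is to find one without searching $B_R$.

In this section we use the following normalization. Dividing $x,z,w$ by $R$ and $q$ by $R^2$ gives $R=1$ and replaces $\kappa$ by $\kappa R$. We increase this constant by 2, so $\kappa\ge2$. We also divide $q$ by $\Lambda$, include $\|x\|^2$ among the observables, and assume that $\delta$ is below a small constant depending on $L,\Lambda,p$.

### A. A Bound on the Higher-Order Remainder

**Lemma 2.** For all $x,y\in\mathbb R^n$ and $\tilde w\in\mathbb R^m$,
$$\|\tilde w-w(x)\|\le C\|\tilde w-\rho(Ax+D\tilde w)\|,\tag{5}$$
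$$\|w(x)-w(y)\|\le C\|x-y\|,\qquad\|w(x)\|_1\le C\kappa\|x\|^2,\tag{6}$$
$$\|w(x)-w(y)\|\le C\kappa(\|x\|+\|y\|)\,\|A(x-y)\|_\infty.\tag{7}$$

*Proof:* Let $e=\tilde w-\rho(Ax+D\tilde w)$, and let $d_\ell$ be the norm of the first $\ell$ layers of $\tilde w-w(x)$. Since $\rho$ is 1-Lipschitz, $d_\ell\le\|e\|+(1+\Lambda)d_{\ell-1}$. This proves (5).

Now take $\tilde w=w(y)$ and $u=A(x-y)$, so that $e=\rho(z(y))-\rho(z(y)+u)$. Then $\|e\|\le\|u\|$, which gives the first part of (6). As $w(0)=0$, we get $\|z(x)\|\le C\|x\|$. The second part follows from $|\rho_i(s)|\le\kappa s^2$. Finally, (1) gives $|e_i|\le\kappa(2|z_i(y)|+|u_i|)\|u\|_\infty$, which proves (7). ∎

Split each observable as
$$q_j(x)=x^\top Q_jx+\Psi_j(x),\qquad\Psi_j(x)=a_j^\top x+w^\top B_jx+b_j^\top w+w^\top M_jw,$$
where $\|Q_j\|\le1$. Let $\hat A$ be the matrix that stacks $A$, all $B_j$, and all $a_j^\top$, divided by a constant $C$ so that $\|\hat A\|\le1$.

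**Lemma 3.** For $x,y\in B_2$,
$$|\Psi_j(x)-\Psi_j(y)|\le C\kappa\|\hat A(x-y)\|_\infty.$$

*Proof:* The term $a_j^\top(x-y)$ is a constant multiple of an entry of $\hat A(x-y)$. Next,
$$|w(x)^\top B_j(x-y)|\le\|w(x)\|_1\|B_j(x-y)\|_\infty,$$
which is bounded using (6). The remaining terms total at most $C\|w(x)-w(y)\|$, which is bounded using (7). ∎

Thus the part of an observable that is not a quadratic form is Lipschitz in a maximum norm. This takes the place of the spectral third-order bound of [1].

### B. Reduction to Sparse States

Put $\tau=\delta/\kappa$ and $K=\lceil C_0\tau^{-2}\log(1/\tau)\rceil$, with $C_0=C_0(p)$ so large that
$$K\ge2\tau^{-2},\qquad2Ke^{-K\tau^2/2}\le\tfrac14,\qquad K\ge24p\,\delta^{-2}.\tag{8}$$
Let $k=\lceil K/\delta^2\rceil+(p+1)K$. Call a vector $c$ *admissible* if $\|c\|_0\le k$ and $\|c\|_\infty\le k$.

We define a dictionary matrix $Y$. If $n\le K$, take $Y=I$. Otherwise proceed as follows.

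1. Choose a $\delta$-net $\Theta$ of the unit sphere of $\mathbb R^p$ with at most $(C/\delta)^p$ points.
2. For $\theta\in\Theta$, compute orthonormal eigenvectors for the $K$ largest eigenvalues of $Q_\theta=\sum_j\theta_jQ_j$. Let $\Pi_\theta$ be the orthogonal projector onto their span.
3. Call these eigenvectors and the rows of $\hat A$ *atoms*. Each has norm at most 1.
4. Let $\mathcal P$ consist of all products of at most $4/\delta^2$ factors $I\pm\frac\delta4Q_j$, including $I$. The columns of $Y$ are the vectors $Pv$ with $P\in\mathcal P$ and $v$ an atom.

We have $|\mathcal P|\le(2p+1)^{4/\delta^2}$, $\|P\|\le e^{1/\delta}$, and $YY^\top=\sum_PP(\hat A^\top\hat A+\sum_\theta\Pi_\theta)P^\top$. Hence, for a constant $C_1\ge1$,
$$\|Y\|\le e^{C_1/\delta^2},\qquad Y\text{ has at most }e^{C_1/\delta^2}(n+m)\text{ columns}.\tag{9}$$

**Lemma 4.** For every $x\in B_1$ there is an admissible $c$ with $\|q(x)-q(Yc)\|_\infty\le C\delta$.

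*Proof:* See Appendix A. ∎

### C. Reduction to a Bounded Number of States

Let $Z=k\kappa\,e^{C_1/\delta^2}$, so that $Z\ge1/\delta$. For admissible $c$ and $x=Yc$, Lemma 2 shows that $\|c\|_1$, $\|z\|$, $\|w\|_1$, and $\|q\|_\infty$ are at most $Z^C$. In the variables $\zeta=(c,w)$, the network and its observables read
$$w=\rho(\mathsf W\zeta),\qquad q_j=\mathsf a_j^\top\zeta+\zeta^\top\mathsf M_j\zeta,$$
where $\mathsf W=[AY,\ D]$. The norms of $\mathsf W$, $\mathsf a_j$, and $\mathsf M_j$ are at most $Z^C$.

For a threshold $\alpha>0$, define the *interaction graph*. Its vertices are the columns of $Y$ and the neurons. Two distinct vertices are adjacent if an entry of $\mathsf W$ or of some $\mathsf M_j$ that links them exceeds $\alpha$ in absolute value. Every row and column of these matrices has norm at most $Z^C$, so the degree is at most $Z^C/\alpha^2$.

**Lemma 5.** Let $c=\sum_ac^a$ be admissible, where the supports of the nonzero vectors $c^a$ are at pairwise graph distance greater than $2L+2$. Then
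$$\Big\|q(Yc)-\sum_aq(Yc^a)\Big\|_\infty\le Z^{C_2}\alpha,$$
where $C_2$ does not depend on $\alpha$.

*Proof:* See Appendix B. ∎

Fix $\alpha=\delta Z^{-C_2}$. Say that two columns *conflict* if their distance is at most $2L+2$. Each column conflicts with at most $Z^C$ columns, including itself. Two coefficient vectors conflict if some columns in their supports do.

By (6), we can fix a grid of mesh $Z^{-C}$ such that rounding the entries of an admissible $c$ toward zero to the grid changes $q(Yc)$ by at most $\delta$. A *cluster of size $t$* is an admissible grid vector whose support has $t\ge1$ elements and is connected under conflict. Its *type* consists of $t$ and the integer parts of the entries of $kq(Yc)/\delta$. There are at most $Z^C$ types.

A connected set of size $t$ is traced by a walk of fewer than $2t$ steps from any of its elements. Therefore at most $Z^{Ct}$ clusters of size $t$ contain a given column. It follows that, for a constant $C_3$, at most $N_t=\lceil Z^{C_3t}\rceil$ clusters of size $t$ conflict with any given admissible vector.

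**Algorithm 1: Construction of a test set**

1. Normalize the data and divide $\delta$ by a sufficiently large constant $C$.
2. Form the dictionary $Y$ and the interaction graph.
3. Evaluate $q(Yc)$ for every cluster $c$.
4. For each type of size $t$, keep any $N_t+1$ clusters, or all of them if there are fewer.
5. For every sum $c$ of kept clusters with total size at most $k$, including the empty sum, project $Yc$ radially onto $B_1$ if it lies outside. Return these points multiplied by $R$.

**Theorem 1.** Consider $p$ observables on $B_R$ of an $(L,\Lambda,\kappa)$-network with $n$ inputs and $m$ neurons. Let $0<\delta\le1/2$ and $\chi=2+\kappa R$. The deterministic Algorithm 1 returns a $\delta$-test set of at most $\Gamma$ points in at most $\Gamma\,(n+m)^3$ operations, where
$$\Gamma=\exp\!\big(C\chi^2\delta^{-6}\log^2(\chi/\delta)\big)\tag{10}$$
and $C$ depends only on $L,\Lambda,p$.

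*Proof:* We work in the normalized setting, where $\kappa=\chi$. By step 1, an error of $C\delta$ is enough.

*Correctness.* Let $x\in B_1$. Take $c$ from Lemma 4 and round it to the grid. The connected components of its support split $c$ into at most $k$ clusters, no two of which conflict.

Consider these clusters one at a time. If the current one has size $t$ and was not kept, then $N_t+1$ clusters of its type were kept. At least one of those does not conflict with the sum of the other current clusters, and we substitute it. At the end we have a sum $c'$ of kept clusters, no two of which conflict, with total size at most $k$.

Each substitution changes $\sum_aq(Yc^a)$ by at most $\delta/k$ in each entry. Applying Lemma 5 to $c$ and to $c'$ gives $\|q(Yc)-q(Yc')\|_\infty\le3\delta$. Hence $\|q(x)-q(Yc')\|_\infty\le C\delta$. Since the squared norm is an observable, $\|Yc'\|^2\le1+C\delta$. The projection in step 5 therefore moves $Yc'$ by at most $C\delta$, and $q$ is $C$-Lipschitz on $B_2$.

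*Size.* At most $Z^{Ct}$ clusters of size $t$ are kept. There are $2^k$ sequences of positive sizes with sum at most $k$. Step 5 thus returns at most $2^kZ^{Ck}$ points.

*Cost.* By (9), the eigendecompositions, matrix products, and graph searches in step 2 cost $Z^C(n+m)^3$ operations. There are at most $Z^{Ck}(n+m)$ clusters, and they can be listed by the walks described above. Each evaluation costs $Z^C(n+m)^2$ operations. The total, including steps 4 and 5, is $Z^{Ck}(n+m)^3$. Finally,
$$k\le C\chi^2\delta^{-4}\log(\chi/\delta),\qquad\log Z\le C\delta^{-2}\log(\chi/\delta),$$
which gives (10). ∎

## V. Verification of Robust Control Lyapunov Functions

### A. Verification of a Given Candidate

Following [1], consider the closed loop
$$\dot x=F(x)+Gd,\qquad F(x)=f(x,\pi(x)),\qquad\|d\|\le\epsilon(x).$$
The largest derivative of $V$ over the admissible disturbances is
$$H(x)=\nabla V(x)^\top F(x)+\|G^\top\nabla V(x)\|\,\epsilon(x).$$

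**Assumption 1.** We have $\epsilon(x)=\epsilon_0+\|E(x)\|$ and the required decrease rate is $\omega(x)=\omega_0\|x\|$. On $B_R$, the function $V$ is an observable, and $\nabla V,F,E$ are network maps, of one $(L,\Lambda,\kappa)$-network with $m$ neurons. Moreover, $F(0)=0$, $E(0)=0$, $\|G\|\le\Lambda$, and $0\le\epsilon_0,\omega_0\le\Lambda R$. The dimensions of $d$ and $E$ are at most $n+m$.

Lemma 1 gives the requirements on $V$ for LNNs. Property 1 gives those on $F$ for plants and controllers assembled from a bounded number of the operations listed there.

Given $\eta,\mu,V_r>0$, a *violation* is a point of $B_R$ that satisfies one of the following:

- (a) $\|x\|\ge\eta$ and $V(x)\le0$;
- (b) $\|x\|\le\mu$ and $V(x)\ge V_r$;
- (c) $\|x\|\ge\mu$, $V(x)\le V_r$, and $H(x)+\omega(x)\ge0$;
- (d) $\|x\|\ge R$ and $V(x)\le V_r$.

Excluding (a), (b), and (c) gives the positivity, inclusion, and decrease conditions verified in [1]. Excluding (d) keeps $\{x\in B_R:V(x)\le V_r\}$ away from the boundary of the ball. A *$\delta$-violation* is defined in the same way, with the bounds on $\|x\|$ loosened by $\delta R$ and the other bounds loosened by $\delta R^2$.

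**Theorem 2.** Under Assumption 1, for $0<\delta\le1/2$, there is an algorithm that either proves that no violation exists or returns a $\delta$-violation. It uses at most
$$\exp\!\big(C\chi^2\delta^{-12}\log^2(\chi/\delta)\big)\,(n+m)^3$$
operations, where $\chi=2+\kappa R$ and $C$ depends only on $L,\Lambda$.

*Proof:* After subtracting their values at zero, the five functions
$$\|x\|^2,\qquad V,\qquad\nabla V^\top F,\qquad\|G^\top\nabla V\|^2,\qquad\|E\|^2$$
are observables with $\Lambda$ replaced by a constant $C$. This uses $\|\nabla V(0)\|\le\Lambda R$, which holds because $V$ is an observable and $w(x)=O(\|x\|^2)$.

Compute a $\delta'$-test set by Theorem 1. Let $x\in B_R$ and let $y$ be a matching test point. Each of $\|x\|$, $\|G^\top\nabla V\|$, and $\|E\|$ is at most $CR$ on $B_R$, and its values at $x$ and $y$ differ by at most $\sqrt{\delta'}R$. Hence $V$ and $H+\omega$ differ by at most $C\sqrt{\delta'}R^2$. With $\delta'=\delta^2/C$ for a large enough $C$, the test point that matches a violation is a $\delta$-violation. It therefore suffices to check the test points. ∎

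**Remark 2.** A positive answer is exact and involves no tolerance. Every candidate that satisfies the conditions with margin greater than $\delta$ is accepted. This is $\delta$-completeness in the sense of [3].

### B. Verification Without a Candidate

The next result needs no Lyapunov function and excludes no neighborhood of the equilibrium.

**Theorem 3.** Let $F$ be a network map with $F(0)=0$. Let $M\ge1$, $\lambda>0$, and $T=\lambda^{-1}\log(8M)$. For $\dot x=F(x)$, there is an algorithm that does one of the following:

1. it returns an initial state in $B_R$ for which $\|x(t)\|\le Me^{-\lambda t}\|x(0)\|$ fails at $t=T$;
2. it proves that $\|x(T)\|\le\frac12\|x(0)\|$ for all $x(0)\in B_R$, so the origin is exponentially stable and attracts $B_R$.

It uses $O((n+m)^3)$ operations, with a constant depending only on $L,\Lambda,\kappa R,M,\lambda$.

*Proof:* In this proof $C$ may also depend on $M$ and $\lambda$. By (6), $F$ is $C$-Lipschitz. The standard error bound for Euler's method gives a number of steps $J\le C$ for which $N=(I+\frac TJF)^J$, the $J$-fold composition, satisfies
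$$\|N(x(0))-x(T)\|\le\tfrac1{16}\|x(0)\|.$$
Substituting (2) into itself shows that $N$ is a network map with $Jm$ neurons. By (6), its linear part $N_0$ satisfies $\|N(x)-N_0x\|\le C\kappa\|x\|^2$.

Put $R_i=2^{-i}R$, and let $i_*$ be the first index with $C\kappa R_{i_*}\le1/16$. For $0\le i\le i_*$, compute a $\frac1{300}$-test set on $B_{R_i}$ for $\|x\|^2$ and $\|N(x)\|^2$.

If a test point $y$ has $\|N(y)\|>\frac3{16}\|y\|$, its trajectory satisfies $\|x(T)\|>\frac18\|y\|$. This is the first outcome.

Otherwise, for $R_i/2\le\|x\|\le R_i$,
$$\|N(x)\|^2\le\big(\tfrac9{256}+\tfrac8{300}\big)\|x\|^2\le\tfrac1{16}\|x\|^2.$$
On the sphere of radius $R_{i_*}$ this gives $\|N_0\|\le5/16$. Hence $\|N(x)\|\le\frac38\|x\|$ inside that sphere, and therefore on all of $B_R$. Adding the Euler error gives the second outcome. ∎

### C. Lower Bounds

The exponential time hypothesis (ETH) implies that 3SAT with $s$ clauses cannot be solved in time $2^{o(s)}$ [21]. We also use the following form of the PCP theorem [22], with the reduction to bounded occurrence in [23]. There are constants $\beta>0$ and $\Delta$ and a polynomial-time reduction from such a formula to a 3CNF formula with $s(\log s)^{O(1)}$ clauses, in which each variable occurs at most $\Delta$ times. Satisfiable formulas stay satisfiable. For unsatisfiable ones, every assignment falsifies at least a fraction $\beta$ of the new clauses.

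**Theorem 4.** There are fixed $L,\Lambda,\delta$ with the following property. Consider systems satisfying Assumption 1 with $V=\frac12\|x\|^2$, and the problem of distinguishing between:

- $H(x)\le-\delta R^2$ whenever $R/2\le\|x\|\le R$;
- $H(x)\ge\delta R^2$ at some point with $\|x\|=R/2$.

Under ETH, for no $a>0$ can this be done in time $\exp(O((\kappa R)^{2-a}))\,(n+m)^{O(1)}$. If $\kappa$ is unrestricted, the problem is NP-hard even for $R=2$.

*Proof:* Take a formula produced by the reduction. After tripling each clause and adding unused variables, it has $n$ variables and $n$ clauses. Fix a smooth nondecreasing function $\phi$ equal to 0 on $(-\infty,\frac12]$ and to 1 on $[1,\infty)$. For clause $j$, define
$$E_j(x)=\phi\Big(\sum\phi(\pm x_i)\Big),$$
where the sum runs over its literals, with the minus sign for negated variables. The clause-literal incidence matrix has bounded row and column sums, and hence bounded spectral norm. So $E$ is a network map with fixed $L,\Lambda$, with $\kappa=1$, and with $E(0)=0$.

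Take $F(x)=-(1-\beta/4)x$, $G=I$, $\epsilon_0=0$, and $R=2\sqrt n$. Then
$$H(x)=\|x\|\big(\|E(x)\|-(1-\beta/4)\|x\|\big).$$
A satisfying assignment $x\in\{\pm1\}^n$ has $\|E(x)\|=\|x\|=R/2$, so $H(x)=\beta R^2/16$.

In general $E_j(x)\in[0,1]$, and $E_j(x)>0$ only if the signs of $x$ satisfy clause $j$. For an unsatisfiable formula, it follows that $\|E(x)\|\le(1-\beta/2)\sqrt n$ everywhere. Then $H(x)\le-\beta R^2/16$ for $\|x\|\ge R/2$.

Take $\delta=\beta/16$. Since $R^2=4n$, the stated running time would be $2^{o(s)}$. For the last claim, replace $E(x)$ by $E(\sqrt n\,x)/\sqrt n$. This gives $R=2$ and $\kappa=\sqrt n$ and preserves $L,\Lambda,\delta$. ∎

The same proof works when $\phi$ is a ramp formed from two ReLUs. Thus some restriction on kinks near the equilibrium is needed in Theorem 2, unless P = NP.

The last result uses the classical hidden-bump argument [24]. It shows that our algorithm must use the weights themselves, and not only derivative bounds computed from them.

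**Theorem 5.** For every order $r$ there is a constant $b$, independent of $n$, with the following property. Let $V=\frac12\|x\|^2$ and $\epsilon=0$. Suppose a sound deterministic verifier can query $F$ and its derivatives at points, and otherwise knows only that the derivatives of orders $1,\dots,r$ have spectral norm at most $b$. On input $F(x)=-x$, it needs at least $e^{3n/8}$ queries to certify $H<0$ on the unit sphere.

*Proof:* Fix a smooth $\psi$ with $\psi(0)=1$ that vanishes on $[1/4,\infty)$. For a unit vector $v$, put
$$F_v(x)=-x+2\psi(\|x-v\|^2)\,v.$$
Its derivatives have bounds independent of $n$, and it gives $H(v)=1$. A query at $x$ distinguishes $F_v$ from $-x$ only if $\|x-v\|<1/2$. This forces $v^\top x/\|x\|\ge\sqrt3/2$. The set of such $v$ has normalized spherical measure at most $e^{-3n/8}$ [25, Lemma 2.2]. With fewer than $e^{3n/8}$ queries, some $F_v$ is consistent with every answer. ∎

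## VI. Networked Ring Example

The ring system of [1] is $\dot x=\sin((I-S)x)+u$, where $S$ is the cyclic shift. We add a disturbance with $G=I$ and $\|d\|\le\epsilon_0$. Since $\|I-S\|\le2$, its parameters $L,\Lambda,\kappa$ do not depend on $n$. Theorem 2 therefore verifies, in cubic time on $B_1$, any tanh LNN candidate and controller with fixed depth and fixed layer norms.

Valid candidates with a dimension-free margin exist. Let
$$V(x)=\sum_iv(x_i),\qquad v(s)=\tanh(s-1)+\tanh(-s-1)+2\tanh1.$$
This has the form (3) and satisfies (4). We have $v'(s)=\operatorname{sech}^2(s-1)-\operatorname{sech}^2(s+1)$ and $v''(0)>0$. Hence there are constants $0<c_1\le c_2$ with $c_1\le v'(s)/s\le c_2$ for $0<|s|\le1$.

With $\pi(x)=-(2c_2+1)x/c_1$, we obtain on $B_1$
$$\tfrac{c_1}2\|x\|^2\le V(x)\le\tfrac{c_2}2\|x\|^2,\qquad H(x)\le-\|x\|^2+c_2\epsilon_0\|x\|.$$
Choose $V_r=c_1/4$, $\eta=\mu=\sqrt{c_1/(4c_2)}$, and $c_2\epsilon_0+\omega_0\le\mu/2$. For some $\delta>0$ independent of $n$, there is then no $\delta$-violation.

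Only the norm of the coupling was used. The same conclusions hold, with adjusted constants, for $\dot x=B'\sin(Bx)+u+d$ whenever $\|B\|$ and $\|B'\|$ are bounded. This includes every graph of bounded degree, as well as dense couplings of bounded spectral norm.

## VII. Conclusion

For Lipschitz networks with activations of bounded curvature, the RCLF conditions on a ball of fixed radius can be verified to fixed tolerance in time cubic in the numbers of states and neurons. The exponential cost is governed by $(\kappa R)^2$, which measures how many neurons one state can drive into their nonlinear regime. Under ETH this dependence is essentially optimal. In particular, regions whose radius grows like $\sqrt n$ remain hard.

We have not optimized the dependence on the tolerance or the depth, and we report no numerical experiments. Reducing these constants is the main obstacle to a practical verifier based on this approach.

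## Appendix

### A. Proof of Lemma 4

If $n\le K$, take $c=x$. Assume $n>K$.

**Extracting the concentrated part.** Put $t=\delta/\sqrt K$, so $t\le\tau$. Start with $s=0$ and write $r=x-s$. Apply the following steps for as long as either is possible.

1. If an atom $v$ has $|v^\top r|>t$, add $\operatorname{sgn}(v^\top r)\,tv$ to $s$. This decreases $\|r\|^2$ by at least $2t^2-t^2=t^2$.
2. If $|r^\top Q_js|>\delta$ for some $j$, add $\operatorname{sgn}(r^\top Q_js)\frac\delta4Q_js$ to $s$. Since $\|r\|\le1$ throughout, we have $\|s\|\le2$. This step decreases $\|r\|^2$ by at least $\delta^2/2-\delta^2/4=\delta^2/4$.

There are at most $K/\delta^2$ steps of the first kind and $4/\delta^2$ of the second. A step of the second kind multiplies $s$ by $I\pm\frac\delta4Q_j$. The final $s$ is therefore a sum of at most $K/\delta^2$ columns of $Y$, with repetitions allowed and coefficients $\pm t$. At termination,
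$$\|\hat Ar\|_\infty\le\tau,\qquad\|\Pi_\theta r\|^2\le Kt^2=\delta^2,\qquad|r^\top Q_js|\le\delta.\tag{11}$$

**Matching the quadratic values of the remainder.** Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $Q_\theta$. They have absolute value at most $\sqrt p$. By (11),
$$r^\top Q_\theta r\le\lambda_K\|r\|^2+(\lambda_1-\lambda_K)\|\Pi_\theta r\|^2\le\frac{\|r\|^2}K\operatorname{tr}(Q_\theta\Pi_\theta)+C\delta.$$
Define vectors in $\mathbb R^p$ by
$$u=(r^\top Q_jr)_j,\qquad u_\theta=\Big(\frac{\|r\|^2}K\operatorname{tr}(Q_j\Pi_\theta)\Big)_j.$$
They have norm at most $\sqrt p$, and $\theta^\top u\le\theta^\top u_\theta+C\delta$ for every $\theta\in\Theta$. Since $\Theta$ is a $\delta$-net, every unit vector $\theta'$ satisfies
$$\theta'^\top u\le\max_{\theta\in\Theta}\theta'^\top u_\theta+C\delta.$$
By separation, $u$ is within $C\delta$ of the convex hull of the $u_\theta$. Carathéodory's theorem gives $\theta^0,\dots,\theta^p\in\Theta$ and convex weights $\nu_0,\dots,\nu_p$ such that $X=\frac{\|r\|^2}K\sum_i\nu_i\Pi_{\theta^i}$ satisfies
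$$|\operatorname{tr}(Q_jX)-r^\top Q_jr|\le C\delta,\qquad0\preceq X\preceq I/K,\qquad\operatorname{tr}X\le1.\tag{12}$$

**Choosing a diffuse replacement.** Let $e_{il}$, for $1\le l\le K$, be the chosen eigenvectors of $Q_{\theta^i}$. Let $J$ be the matrix with columns $\|r\|\sqrt{\nu_i/K}\,e_{il}$, so that $JJ^\top=X$. Put $h=J\varsigma$, where $\varsigma$ is a vector of independent uniform signs. Then $\mathbb E\,h^\top Q_jh=\operatorname{tr}(Q_jX)$, and
$$\operatorname{Var}(h^\top Q_jh)\le2\|J^\top Q_jJ\|_F^2\le2\|X\|\operatorname{tr}X\le2/K,\qquad\mathbb E(s^\top Q_jh)^2\le4/K.$$
By Chebyshev's inequality and (8), the bounds
$$|h^\top Q_jh-\operatorname{tr}(Q_jX)|\le\delta,\qquad|s^\top Q_jh|\le\delta\qquad(1\le j\le p)\tag{13}$$
all hold with probability at least $3/4$.

For each row $v$ of $\hat A$, let $\omega_v=v^\top Xv$. Then $\omega_v\le1/K$, and $\sum_v\omega_v=\operatorname{tr}(\hat AX\hat A^\top)\le1$. Rows with $\omega_v=0$ have $v^\top h=0$ and can be ignored. The function $\omega\mapsto\omega^{-1}e^{-\tau^2/(2\omega)}$ is increasing on $(0,\tau^2/2]$. Hoeffding's inequality and (8) therefore give
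$$\Pr(\|\hat Ah\|_\infty>\tau)\le\sum_v2e^{-\tau^2/(2\omega_v)}\le2Ke^{-K\tau^2/2}\sum_v\omega_v\le\tfrac14.$$
This bound does not involve the number of rows. Fix signs for which (13) holds and $\|\hat Ah\|_\infty\le\tau$.

**Comparing the observables.** The vector $y=s+h$ is a sum of at most $k$ columns of $Y$ with coefficients in $[-1,1]$. Hence $y=Yc$ for an admissible $c$. By (11), (12), and (13),
$$|y^\top Q_jy-x^\top Q_jx|\le2|s^\top Q_jh|+2|s^\top Q_jr|+|h^\top Q_jh-r^\top Q_jr|\le C\delta.$$
One of the $Q_j$ is the identity, so $\|y\|^2\le1+C\delta\le4$. Also $\|\hat A(x-y)\|_\infty=\|\hat A(r-h)\|_\infty\le2\tau$. Lemma 3 gives $|\Psi_j(x)-\Psi_j(y)|\le C\kappa\tau=C\delta$, which completes the proof. ∎

### B. Proof of Lemma 5

No constant in this proof depends on $\alpha$. There are at most $k\le Z$ summands $c^a$.

**Localization of one summand.** Let $S$ be the support of $c^a$, and let $w^a=w(Yc^a)$ and $z=z(Yc^a)$. Retain a neuron in layer $\ell$ if its distance from $S$ is at most $\ell$. Let $\bar w^a$ be $w^a$ with all other entries set to zero. Let $\beta_\ell$ be the norm of the first $\ell$ layers of $w^a-\bar w^a$, with $\beta_0=0$.

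A discarded neuron $i$ in layer $\ell$ is adjacent neither to $S$ nor to a retained neuron in an earlier layer. Hence
$$|z_i|\le\alpha(\|c^a\|_1+\|w^a\|_1)+\Lambda\beta_{\ell-1}.$$
Since $|w_i^a|\le\kappa z_i^2$, the discarded entries of layer $\ell$ have norm at most $\kappa\|z\|$ times this bound. Thus $\beta_\ell\le Z^C(\alpha+\beta_{\ell-1})$. After $L$ layers,
$$\|w^a-\bar w^a\|\le Z^C\alpha.\tag{14}$$
The vector $\bar\zeta^a=(c^a,\bar w^a)$ is supported within distance $L$ of $S$, and $\|\bar\zeta^a\|_1\le Z^C$. Put $z^a=\mathsf W\bar\zeta^a$. By (14) and the Lipschitz property of $\rho$,
$$\|\bar w^a-\rho(z^a)\|\le Z^C\alpha.\tag{15}$$

**Superposition.** The supports of the $c^a$ are more than $2L+2$ apart. Therefore each neuron $i$ is adjacent to the support of at most one $\bar\zeta^a$. For every other index $b$, we have $|z_i^b|\le\alpha\|\bar\zeta^b\|_1\le Z^C\alpha$, using that $D$ has zero diagonal. By (1),
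$$\Big|\rho_i\Big(\sum_az_i^a\Big)-\sum_a\rho_i(z_i^a)\Big|\le Z^C\alpha\sum_a|z_i^a|.$$
The Euclidean norm over $i$ of the right side is at most $Z^C\alpha$. Together with (15), this shows that $\tilde w=\sum_a\bar w^a$ satisfies
$$\|\tilde w-\rho(AYc+D\tilde w)\|\le Z^C\alpha.$$
By (5),
$$\Big\|w(Yc)-\sum_a\bar w^a\Big\|\le Z^C\alpha.\tag{16}$$

**Additivity of the observables.** For $a\ne b$, the supports of $\bar\zeta^a$ and $\bar\zeta^b$ are disjoint and nonadjacent. Hence
$$|(\bar\zeta^a)^\top\mathsf M_j\bar\zeta^b|\le\alpha\|\bar\zeta^a\|_1\|\bar\zeta^b\|_1\le Z^C\alpha.$$
So the polynomial $\mathsf a_j^\top\zeta+\zeta^\top\mathsf M_j\zeta$ is additive over the $\bar\zeta^a$ up to an error $Z^C\alpha$. It is $Z^C$-Lipschitz on a ball containing all the vectors involved. Equations (14) and (16) transfer this additivity to $q_j(Yc^a)$ and $q_j(Yc)$. ∎
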